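# How Much Acceleration Survives a Large Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent tolerates any relative gradient error $\alpha<1$, at a cost linear in the condition number $\kappa$. We determine how much of this cost can be removed when the error is large. With $\delta=1-\alpha^2$, we prove that the oracle complexity of smooth strongly convex minimization is $\kappa^{1-(1+o(1))\sqrt\delta/\pi}$, where first $\kappa\to\infty$ and then $\delta\to0$. The lower bound holds for all randomized methods, even with parallel queries and nearly exact function values. A momentum method with power-law memory attains it. Quadratics are not the hardest instances: on them the gain in the exponent is asymptotically at least twice as large. The proof rests on a duality, valid at every error level, between round complexity and the lifetime of Markov chains with bounded first-return operators.

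## 1 Introduction

Momentum lowers the cost of smooth strongly convex minimization from order $\kappa$ to order $\sqrt\kappa$ gradients (Nesterov, 1983), and a quadratic function shows that this is optimal. Both facts concern exact gradients. Low-precision arithmetic and biased compression instead supply a vector $\tilde g$ with
$$\|\tilde g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.\tag{1}$$
Gradient descent still converges linearly for every $\alpha<1$ (Polyak, 1987). Momentum, however, accumulates the errors along with the gradients. This raises the question: *What is the optimal exponent of $\kappa$ when the relative error is large, and do quadratics still determine it?*

Earlier work mostly asks how small $\alpha$ must be to preserve the accelerated rate. Gannot (2022) allows $\alpha\lesssim\kappa^{-3/4}$, while Kornilov et al. (2023) and Vasin et al. (2025) allow $\alpha\lesssim\kappa^{-1/2}$. For convex problems, Tyurin et al. (2026) obtain $O(1+\sqrt{T/(1-\alpha)}+\alpha^2T/(1-\alpha))$ queries, where $T=LR^2/\varepsilon$. At fixed $\alpha$ this has the order of gradient descent. Gaucher et al. (2026) ask whether relative errors make acceleration intrinsically harder. The closest lower bound is that of Vasin and Gasnikov (2026). They use quadratics with affine perturbations to show that linear-span methods slow down once $\alpha\gtrsim1/\log\kappa$. *We seek a lower bound that holds for all methods and that some method attains.*

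Our approach places a net of all possible queries in one semidefinite system. A solution of this system is a hard function. A proof of infeasibility is a flow between the queries, that is, a Markov chain. Testing the flow against harmonic functions cancels every coefficient of the queries and leaves a condition on the chain alone.

**Contribution.** We prove the following.

- **The optimal exponent near $\alpha=1$.** No method improves on the exponent $1-(1+o(1))\sqrt\delta/\pi$, and a deterministic sequential method attains it (Sections 3 and 4).
- **A characterization at every error level.** Round complexity is governed by an extremal problem for Markov chains, up to a logarithm and an arbitrarily small change in $\delta$ (Section 3).
- **A separation from quadratics.** Quadratics admit a strictly smaller exponent, so no quadratic instance can give our lower bound (Section 5).

**Table 1.** Exponent of $\kappa$ as $\delta\to0$, up to $o(\sqrt\delta)$.

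| Functions | Methods | Exponent |
|---|---|---|
| Smooth strongly convex | Gradient descent | $1$ |
| Smooth strongly convex | Any randomized parallel method | $\ge1-\sqrt\delta/\pi$ |
| Smooth strongly convex | Power-law momentum | $\le1-\sqrt\delta/\pi$ |
| Quadratic | Power-law momentum | $\le1-2\sqrt\delta/\pi$ |

The bounds match to first order in $\sqrt\delta$; we do not compute the exponent at a fixed $\delta$. The lower bound concerns worst-case errors in high dimension, and the hard function is not explicit.

**Organization.** Section 2 defines the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 treats quadratics and function values. The appendix contains the proofs.

## 2 Problem Statement

This section defines the oracle, the two complexity measures, and the chains.

We minimize an $L$-smooth, $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ from a given point $x_0$. We write $\kappa=L/\mu$ and $f_\star=f(x_\star)=\min f$.

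**Assumption 2.1 (Relative error).** A query $x$ returns a vector $\tilde g$ satisfying (1), where $0<\alpha<1$. The answer may depend on $f$ and on the whole history.

Throughout, $\delta=1-\alpha^2$ and $\varphi=\arccos\alpha=\arcsin\sqrt\delta$.

**Methods and complexity.** A method knows $\mu,L,\alpha,d$. It may randomize and may query arbitrary points. It *succeeds* if, for every $d$, $f$, $x_0$ and oracle, its output satisfies
$$\mathbb E f(\hat x)-f_\star\le\tfrac12(f(x_0)-f_\star).$$
Let $\mathsf Q(\delta,\kappa)$ be the least number of queries of a successful method. Let $\mathsf R(\delta,\kappa)\le\mathsf Q(\delta,\kappa)$ be the least number of rounds, when a round may contain any number of simultaneous queries bounded independently of $d$.

**Chains.** A *chain of height $N$* consists of a finite set $\mathcal Y$, a level function $\ell:\mathcal Y\to\{1,\dots,N\}$, a positive probability vector $w$, and a nonnegative matrix $P$ such that
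$$P\mathbf 1\le\mathbf 1,\qquad w^\top P\le w^\top,\qquad I-P\text{ is invertible}.$$
Norms and inner products of functions on $\mathcal Y$ are those of $L^2(w)$. By Jensen's inequality, $\|P\|\le1$. We write $1_{\ge t}$ for the indicator of $\{\ell\ge t\}$, and similarly for the other inequalities.

The *lifetime* of the chain is $\mathcal T=1/\langle\mathbf 1,\mathbf 1-P\mathbf 1\rangle\ge1$. It is the expected number of steps before killing when the initial law is proportional to $w^\top(I-P)$. The chain is *$\delta$-admissible* if, for every $t\in\{1,\dots,N\}$,
$$\|1_{\ge t}Ph\|^2\le\delta\|h\|^2\quad\text{whenever }Ph=h\text{ on }\{\ell>t\}.\tag{2}$$
Let $\mathcal T_\delta(N)$ be the supremum of the lifetimes of $\delta$-admissible chains of height $N$.

## 3 Rounds, lifetimes, and the lower bound

We first reduce the complexity question to the growth of $\mathcal T_\delta(N)$, and then bound that growth.

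**Statement 3.1 (Duality).** *Let $0<\delta<1$ and $N\ge1$.*

*(a) If $\kappa>\dfrac{80}{\alpha\delta}\,\mathcal T_\delta(N)$, then $\mathsf R(\delta,\kappa)\ge N/\lceil\log_2(4\kappa)\rceil$.*

*(b) For every $\delta'\in(0,\delta)$ there is $c=c(\delta,\delta')>0$ such that $\kappa\le c\,\mathcal T_{\delta'}(N)$ implies $\mathsf R(\delta,\kappa)\le N$.*

Appendix A gives the proof. The method in (b) is deterministic and queries fixed linear combinations of earlier answers. Within the stated losses, randomization and adaptive coefficients therefore do not help parallel methods.

**Statement 3.2 (Lifetime bound).** *For every $\epsilon>0$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $N$,*
$$\mathcal T_\delta(N)\le C(\delta,\epsilon)\,N^{1+(1+\epsilon)\sqrt\delta/\pi}.$$

This follows from Theorem B.1. In outline, condition (2) limits how often the chain falls back. Per unit of logarithmic scale, only a fraction of about $\sqrt\delta/\pi$ of its steps can be undone by a fall of that size. The difficulty is that these fractions must be multiplied over many scales, although the state may hide information that correlates them. We handle this by passing to an extremal chain, in which the conditional probabilities of large falls vary slowly along trajectories.

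## 4 The matching rate

We now give a method whose momentum decays as a power of the lag. For $0<b<1$, define $\nu_j$ by $(1-z)^b=1-\sum_{j\ge1}\nu_jz^j$. These numbers are positive and decreasing, with $\nu_1=b$ and $\sum_j\nu_j=1$. Given $\eta>0$ and $q\in(0,1)$, set $u_0=x_0$ and, for $t\ge1$,
$$x_t=u_{t-1}+\sum_{j=1}^{t-1}\nu_jq^jv_{t-j},\qquad u_t=x_t-\eta\tilde g_t,\qquad v_t=u_t-u_{t-1},\tag{3}$$
where $\tilde g_t$ is the answer at $x_t$. The endpoints $b=0$ and $b=1$ are gradient descent and Nesterov's method. Related fractional dynamics with exact gradients appear in Ranoto (2025).

**Statement 4.1 (Power-law momentum).** *Let $0<b<\varphi/\pi$ and $c_0=(1-\alpha)\sin(\varphi-\pi b)$. Take $\eta=c_0/(8L)$ and $(1-q)^{1+b}=c_0^2/(16\kappa)$. Then, for all $n\ge1$,*
$$f(u_n)-f_\star\le q^{n-1}(1-q)^{-b}\,(f(x_0)-f_\star).$$

Appendix C.1 gives the proof. Combining the three statements yields the main result.

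**Theorem 4.2 (Optimal exponent).** *For every $\epsilon\in(0,1)$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and $\kappa\ge\kappa_0(\delta,\epsilon)$,*
$$\kappa^{1-(1+\epsilon)\sqrt\delta/\pi}\le\mathsf R(\delta,\kappa)\le\mathsf Q(\delta,\kappa)\le\kappa^{1-(1-\epsilon)\sqrt\delta/\pi}.$$

*Proof.* Put $b=\sqrt\delta/\pi<\varphi/\pi$ and $a=1+(1+\epsilon/2)b$. Statements 3.1(a) and 3.2 give $\mathsf R\gtrsim\kappa^{1/a}/\log\kappa$, and $1/a\ge1-(1+\epsilon/2)b$. Statement 4.1 gives $\mathsf Q\lesssim\kappa^{1/(1+b)}\log\kappa$, and $1/(1+b)<1-(1-\epsilon)b$ when $b<\epsilon$. The hidden constants depend only on $\delta$ and $\epsilon$. ∎

## 5 Extensions: quadratics and function values

We next ask what changes under a smaller function class or a stronger oracle.

### 5.1 Quadratic objectives

**Statement 5.1.** *Let $0<b<2\varphi/\pi$. There are $c,c',C>0$, depending only on $\alpha$ and $b$, with the following property. If $f$ is quadratic, $\eta=c/L$ and $1-q=c'\kappa^{-1/(1+b)}$, then (3) satisfies $\|\nabla f(x_n)\|\le CLq^n\|x_0-x_\star\|$.*

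Appendix C.2 gives the proof. By Theorem 4.2, for every sufficiently small $\delta$, general functions are polynomially harder than quadratics.

### 5.2 Function values

**Statement 5.2.** *Fix any $\vartheta>0$, possibly depending on $\kappa$. The lower bounds in Statement 3.1(a) and Theorem 4.2 remain valid if each query also returns a number $\tilde f$ with $|\tilde f-f(x)|\le\vartheta\,(f(x)-f_\star)$.*

This is proved in Appendix A.3. Line searches and restart tests based on such values cannot improve the first-order exponent.

## 6 Conclusion

Under a large relative error, the best gain in the exponent of $\kappa$ is $\sqrt\delta/\pi$ to first order. Power-law momentum achieves this gain. Randomization, parallel queries and nearly exact function values do not increase it, whereas restricting to quadratics does. The exponent at fixed $\delta$ remains open. For parallel methods, Statement 3.1 reduces it to the growth of $\mathcal T_\delta(N)$.

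## A The Duality between Rounds and Lifetimes

This section proves Statements 3.1 and 5.2. The semidefinite formulation follows performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). Drori and Taylor (2022) build hard functions from interpolation data in the exact setting. The random embedding is standard (Woodworth and Srebro, 2016; Carmon et al., 2020).

### A.1 An alternative

Let $\mathcal Y$ be a finite set with levels in $\{1,\dots,N\}$. Call a matrix $K$ *causal* if $K_{yy'}=0$ unless $\ell(y')<\ell(y)$. For vectors $g_y,\tilde g_y$ and numbers $\phi_y\ge0$, put $x=K\tilde g$ and $z=x-g$. Consider the system
$$\begin{aligned}
\phi_y-\phi_{y'}+\langle g_{y'},z_{y'}-z_y\rangle&\ge0\quad(y\ne y'),&&\text{(I)}\\
\Delta-\phi_y+\langle g_y,z_y\rangle&\ge0,&&\text{(II)}\\
\alpha^2\|g_y\|^2-\|g_y-\tilde g_y\|^2-1&\ge0.&&\text{(III)}
\end{aligned}$$
For multipliers $M_{yy'},s_y\ge0$, define
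$$k_y=s_y+\sum_{y'}(M_{y'y}-M_{yy'}),\qquad(\mathcal Lg)_y=k_yg_y+\sum_{y'}M_{yy'}(g_y-g_{y'}).$$
Then $\mathcal L\mathbf 1=k$ and $\mathcal L^\top\mathbf 1=s$. The left sides of (I) and (II), weighted by $M$ and $s$, sum to
$$\sum_y\langle z_y,(\mathcal Lg)_y\rangle+\Delta\sum_ys_y-\sum_yk_y\phi_y.\tag{4}$$

**Proposition A.1.** *If $K$ is causal with distinct rows and $\delta\Delta>\mathcal T_\delta(N)$, then (I)–(III) has a solution in some Euclidean space.*

*Proof.* Suppose not. The left sides are affine in $\phi$ and in the Gram matrix of the vectors. Their range is therefore convex, and it misses the open positive orthant. By separation, there are nonnegative multipliers $(M,s,w)\ne0$ for (I), (II), (III) whose weighted sum is never positive. Scaling the variables shows that $k\ge0$, that $\Delta\sum s_y\le\sum w_y$, and that
$$(K\tilde g-g)^\top\mathcal Lg+\alpha^2\|g\|^2-\|g-\tilde g\|^2\le0\qquad\text{for all }g,\tilde g\in\mathbb R^{\mathcal Y},\tag{5}$$
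with seminorms weighted by $w$.

We have $w\ne0$. Otherwise $s=0$ and $M\ne0$. Take the $\tilde g_y$ orthonormal, $g=z=x/2$, and $\phi_y=\|z_y\|^2/2$. The left side of (I) is then $\|z_y-z_{y'}\|^2/2>0$, so the weighted sum is positive, a contradiction. Normalize $\sum w_y=1$ and put $W=\operatorname{diag}(w)$.

*Eliminating $K$.* Suppose $\mathcal Lg=0$ on $\{\ell>t\}$, and take $\tilde g=1_{\ge t}g$. By causality, $K\tilde g$ vanishes on $\{\ell\le t\}$, so $(K\tilde g)^\top\mathcal Lg=0$. Thus (5) becomes
$$\|1_{\ge t}g\|^2\le\delta\|g\|^2+g^\top\mathcal Lg.\tag{6}$$

*Constructing the chain.* View $M_{yy'}$ as a flow from $y$ to $y'$. Let $\mathcal Z$ be the set of states from which no state with $k+w>0$ is reachable. No flow leaves $\mathcal Z$. Summing the definition of $k$ over $\mathcal Z$ shows that no flow enters it and that $s=0$ there. We may therefore delete $\mathcal Z$ without affecting (6).

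On the remaining states, $\mathcal L+\delta W$ has nonpositive off-diagonal entries and nonnegative row sums, and every state leads to a positive row sum. Hence it has a nonnegative inverse. Put
$$P=(\mathcal L+\delta W)^{-1}\delta W.$$
From $\mathcal L\mathbf 1\ge0$ we get $P\mathbf 1\le\mathbf 1$. From $\mathcal L^\top\mathbf 1=s$ we get $\delta w^\top(I-P)=s^\top P\ge0$, and this vector has total mass at most $1/\Delta$. The columns of $P$ vanish off $\mathcal Y_+=\{w>0\}$.

Let $Ph=h$ on $\mathcal Y_+\cap\{\ell>t\}$, and put $g=Ph$. Then $\mathcal Lg=\delta W(h-g)$ vanishes on $\{\ell>t\}$, so (6) gives
$$\|1_{\ge t}Ph\|^2\le\delta\langle Ph,h\rangle\le\delta\|h\|^2.$$
With $t=1$, this also shows that $I-P$ is invertible on $\mathcal Y_+$. The restriction to $\mathcal Y_+$ is thus a $\delta$-admissible chain with lifetime at least $\delta\Delta$, a contradiction. ∎

### A.2 A hard convex function

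**Proposition A.2.** *Let $\delta\Delta>\mathcal T_\delta(N)$ and $B>0$. There exist a Euclidean space $V$, subspaces $\{0\}=E_0\subset\dots\subset E_N$ with orthogonal projections $\Pi_t$, measurable maps $\mathcal O_t:E_{t-1}\to E_t$, a number $\rho>0$, and a convex $1$-smooth function $f_0\ge0$ on $V$ with $f_0(0)\le\Delta$, such that*
$$\|\mathcal O_t(\Pi_{t-1}x)-\nabla f_0(x)\|^2\le\alpha^2\|\nabla f_0(x)\|^2-\tfrac12\tag{7}$$
*whenever $\|x\|\le B$ and $\|x-\Pi_{t-1}x\|\le\rho$.*

*Proof.* Given any solution of (I)–(III), set
$$\phi(z)=\max\Bigl\{0,\ \max_y\,[\phi_y+\langle g_y,z-z_y\rangle]\Bigr\},\qquad f_0(x)=\min_z\Bigl\{\phi(z)+\tfrac12\|x-z\|^2\Bigr\}.$$
By (I), $g_y\in\partial\phi(z_y)$, and by (II), $\phi(0)\le\Delta$. So $f_0\ge0$ is convex and $1$-smooth, with $f_0(0)\le\Delta$ and $\nabla f_0(x_y)=g_y$. In particular,
$$\|\nabla f_0(x)\|\le\sqrt{2\Delta}+\|x\|.\tag{8}$$
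Also $\|\tilde g_y\|\le2\|g_y\|$ by (III). By induction, the vectors $\tilde g_y$ below level $t$ obey a bound that depends only on $\Delta$ and on the rows of $K$ below level $t$.

Fix a small $\rho$ and build $K$ level by level. At level $t$, take a finite $\rho_t$-net of the ball of radius $2B$ in $\mathbb R^{\{\ell<t\}}$. Add one state for each net point that is not already a row, and use that point as its row. Level 1 consists of the zero row. By the preceding bound, we can choose $\rho_t$ so that $\rho_t\sum_{\ell(y)<t}(1+\|\tilde g_y\|)\le\rho$ for every solution of the final system.

Proposition A.1 gives a solution in a space $V_0$. Let $V=V_0\oplus\mathbb R^{\mathcal Y}$, and extend $f_0$ so that it ignores the second component. With $e_y$ the coordinate vectors, put
$$\hat g_y=\tilde g_y\oplus\tfrac12e_y,\qquad E_t=\operatorname{span}\{\hat g_y:\ell(y)\le t\},\qquad\hat x=K\hat g.$$
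Then $\nabla f_0(\hat x_y)=g_y$ and $\|\hat g_y-g_y\|^2\le\alpha^2\|g_y\|^2-\tfrac34$.

If $\|x\|\le B$, the second component shows that the coefficients of $\Pi_{t-1}x$ in the vectors $\hat g_y$ have norm at most $2B$. Hence $\|\hat x_y-\Pi_{t-1}x\|\le\rho$ for some $y$ with $\ell(y)\le t$. Define $\mathcal O_t(\Pi_{t-1}x)=\hat g_y$ for the first such $y$, and $\mathcal O_t=0$ outside the ball of radius $B$. If also $\|x-\Pi_{t-1}x\|\le\rho$, then $\|\nabla f_0(x)-g_y\|\le2\rho$. By (8), this implies (7) once $\rho=\rho(\Delta,B)$ is small enough. ∎

### A.3 Proof of Statements 3.1(a) and 5.2

Put $\Delta=\alpha\kappa/80$, so that $\delta\Delta>\mathcal T_\delta(N)\ge1$. Apply Proposition A.2 with $B=4\Delta$. For a uniformly random linear isometry $U:V\to\mathbb R^d$, take $x_0=0$ and
$$f(x)=f_0(U^\top x)+\frac{\|x\|^2}{16\Delta}+\frac4\alpha\bigl(\|x\|-2\Delta\bigr)_+^2.$$
This function admits $\mu=1/(8\Delta)$ and $L=10/\alpha$, so $L/\mu=\kappa$. Also $f(0)-f_\star\le\Delta$.

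Write $\nabla f(x)=g+\lambda x$, where $g=U\nabla f_0(U^\top x)$ and $\lambda=\mu+\frac8\alpha(1-2\Delta/\|x\|)_+$. Convexity gives $\langle g,x\rangle\ge-\Delta$, and hence
$$\|\nabla f(x)\|^2\ge\|g\|^2-2\lambda\Delta+\lambda^2\|x\|^2\ge\|g\|^2-\tfrac14.\tag{9}$$
For the last step, use $\lambda=\mu$ when $\|x\|\le2\Delta$, and minimize over $\lambda$ otherwise.

In round $t$, define the *planned answer* to be $U\mathcal O_t(\Pi_{t-1}U^\top x)+\lambda x$ if $\|x\|\le B$, and $\lambda x$ otherwise. The oracle gives the planned answer when it satisfies (1), and the exact gradient when it does not.

Fix $0<\rho'\le\rho/B$. Call a query of round $t$ *good* if $\operatorname{dist}(U^\top x,E_{t-1})\le\rho'\|x\|$. At a good query the planned answer is valid and $\|\nabla f(x)\|\ge1/2$. For $\|x\|\le B$ this follows from (7) and (9). For $\|x\|>B$ we have $\|g\|\le2\|x\|$ by (8), and $\lambda\ge4/\alpha$, so $\|\nabla f(x)\|\ge2\|x\|/\alpha\ge\|g\|/\alpha$.

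Consider a method with $N-1$ rounds, and regard its output as a query of round $N$. Run it with the planned answers. The queries of round $t$ are then determined by the random seed and by $U|_{E_{t-1}}$. Given these, $U|_{E_{t-1}^\perp}$ is a uniform isometry into $(UE_{t-1})^\perp$. By Markov's inequality, each query fails to be good with probability at most $\dim V/(\rho'^2(d-\dim V))$.

For large $d$, all queries are thus good with probability at least $1/2$. On that event the true run coincides with the planned run, and the output has gap at least $1/(8L)=\Delta/\kappa$. So for some fixed $U$ the expected gap is at least $\Delta/(2\kappa)$.

Repeating a successful method $\lceil\log_2(4\kappa)\rceil$ times gives expected gap at most $\Delta/(4\kappa)$. This must therefore take at least $N$ rounds, which proves Statement 3.1(a).

For Statement 5.2, let the planned value be $f(x)$ with $U^\top x$ replaced by $\Pi_{t-1}U^\top x$. It depends on $U$ only through $U|_{E_{t-1}}$. At a good query its error is at most $\rho'\|x\|(\sqrt{2\Delta}+\|x\|)$, whereas
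$$f(x)-f_\star\ge\|\nabla f(x)\|^2/(2L)\ge c(\Delta,\alpha)(1+\|x\|)^2.$$
The planned value is therefore valid for small $\rho'$, and the same argument applies. ∎

### A.4 Proof of Statement 3.1(b)

We use the distance formula of Arveson (1975) in the following form. Let $X$ be a linear map between finite-dimensional Hilbert spaces. Let $(\mathcal M_t)$ and $(\mathcal N_t)$ be increasing finite families of subspaces of its domain and codomain. Then some linear map $J$ with $J\mathcal M_t\subset\mathcal N_t$ for all $t$ satisfies $\|X-J\|=\max_t\|\Pi_{\mathcal N_t^\perp}X|_{\mathcal M_t}\|$.

Take a $\delta'$-admissible chain with lifetime $\mathcal T\ge\kappa/(2c)$. Put $\delta''=(\delta+\delta')/2$ and $\mathcal L=C_1W(I-P)$. Let $\mathcal M_t=\{g:\mathcal Lg=0\text{ on }\{\ell>t\}\}$, and let $\mathcal N_t$ consist of the functions supported on $\{\ell<t\}$.

For $g\in\mathcal M_t$, (2) gives $\|1_{\ge t}g\|\le\sqrt{\delta'}\|g\|+\|g-Pg\|$. Moreover $\|g-Pg\|^2\le2\langle g,g-Pg\rangle$, because $\|P\|\le1$. For large $C_1=C_1(\delta,\delta')$, it follows that
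$$\|1_{\ge t}g\|^2\le\delta''\|g\|^2+g^\top\mathcal Lg=:\|g\|_*^2.$$
Apply the distance formula to the identity map from $(\mathbb R^{\mathcal Y},\|\cdot\|_*)$ to $L^2(w)$. We get $J$ with $\|g-Jg\|\le\|g\|_*$ for all $g$. Since $J\mathcal M_t\subset\mathcal N_t$, the matrix $K=-2(WJ\mathcal L^{-1})^\top$ is causal. Completing the square gives
$$(K\tilde g)^\top\mathcal Lg=-2\langle\tilde g,Jg\rangle\le\|g-\tilde g\|^2+\|g-Jg\|^2-\|g\|^2.$$
Therefore
$$(K\tilde g-g)^\top\mathcal Lg\le\|g-\tilde g\|^2-(1-\delta'')\|g\|^2.\tag{10}$$
This extends coordinatewise to vector-valued functions.

Normalize $L=1/2$, $x_0=0$ and $f_\star=0$. Query the points $x=K\tilde g$ in $N$ rounds. Put $g_y=\nabla f(x_y)$ and $\phi_y=f(x_y)-\|g_y\|^2/2\ge0$. The standard inequality
$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\|\nabla f(x)-\nabla f(x')\|^2$$
implies (I). It also implies (II) with $\Delta=2f(0)$, since $\|g_y-\nabla f(0)\|^2\ge\frac12\|g_y\|^2-f(0)$.

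The matrix $\mathcal L$ has the form used in (4), with $k,s\ge0$ and $\sum s_y=C_1/\mathcal T$. Hence (1), (4) and (10) give
$$(\delta-\delta'')\sum_yw_y\|g_y\|^2\le2C_1f(0)/\mathcal T.$$
Output the query with the smallest $\|\tilde g_y\|$. Its gradient norm is at most $\frac{1+\alpha}{1-\alpha}\min_y\|g_y\|$. Since $f\le\kappa\|\nabla f\|^2$, its value is at most $f(0)/2$ when $c$ is small. ∎

## B The Lifetime Bound

This section proves Statement 3.2. Here $C$ denotes universal constants.

For a chain, let $Y_0,\dots,Y_{\zeta-1}$ be the trajectory, which afterwards stays in a cemetery state where all functions vanish. The symbols $\mathbb P,\mathbb E$ refer to $Y_0\sim w$. Let $G=(I-P)^{-1}$, and define
$$\tau_t=\min\{n\ge1:\ell(Y_n)\le t\},\qquad H_th(y)=\mathbb E_y[h(Y_{\tau_t});\tau_t<\zeta].$$
Extend $h$ from $\{\ell\le t\}$ by setting $h=H_th$ above level $t$. Then $Ph=H_th$ everywhere, so (2) implies
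$$\|1_{\ge t}H_th\|\le A\|1_{\le t}h\|\quad\text{for all }t,h,\qquad A:=\sqrt{\delta/(1-\delta)}.\tag{11}$$
Let $\Gamma(N)\ge1$ be the supremum of $\|G\|$ over chains of height $N$ that satisfy (11).

Since $w^\top P\le w^\top$, we have $\mathbb P(\zeta=j)\le\mathbb P(\zeta=1)=1/\mathcal T$ for all $j$. Hence $\|G\|\ge\langle\mathbf 1,G\mathbf 1\rangle=\mathbb E\zeta\ge\mathcal T/2$. Thus $\mathcal T_\delta(N)\le2\Gamma(N)$. As $A/\sqrt\delta\to1$, it suffices to prove the following.

**Theorem B.1.** *For every $\epsilon\in(0,1)$ and all sufficiently small $A$, $\sup_N\Gamma(N)/N^a<\infty$, where $a=1+(1+\epsilon)A/\pi$.*

### B.1 Preliminaries

**Subchains.** Two operations preserve (11), once $w$ is restricted and renormalized. The first is killing the chain outside a set, which decreases the entries of $H_t$. The second is deleting all visits above a given level, which leaves the relevant first returns unchanged. If $S$ is the retained set, the new kernel is
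$$P^S=P_{SS}+P_{SS^c}(I-P_{S^cS^c})^{-1}P_{S^cS}.$$
It satisfies $w_S^\top P^S\le w_S^\top$, because $w_S^\top P_{SS^c}\le w_{S^c}^\top(I-P_{S^cS^c})$.

**Finiteness.** Assume $A\le1/2$. At height one, $H_1=P$, so $\Gamma(1)\le2$. For $S=\{\ell<N\}$, the matrix $I-P^S$ is a Schur complement of $I-P$. Block inversion gives $\Gamma(N)\le9\Gamma(N-1)+2<\infty$.

**Counting principle.** Say that an event holds at time $n<\zeta$ if it holds for the trajectory shifted by $n$. If, on every trajectory, an event holds at no more than $p\zeta$ times, then its probability is at most $p$. Indeed, $w^\top=\nu^\top G$ with $\nu^\top=w^\top(I-P)\ge0$. So the probability is the expected number of such times from the initial measure $\nu$, and $\mathbb E_\nu\zeta=1$.

**Oscillation.** For a vector-valued function $v$, let $e=v-Pv$ and $\operatorname{osc}_sv=\max_{n\le s}|v(Y_n)-v(Y_0)|$, where $|\cdot|$ is the Euclidean norm. Then
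$$\|\operatorname{osc}_sv\|_{L^p}\le\sqrt{8s\langle v,e\rangle}+s\|e\|_{L^p(w)},\qquad p=1,2.\tag{12}$$
To see this, note that $v(Y_n)-v(Y_0)+\sum_{j<n}e(Y_j)$ is a martingale. The law of each $Y_j$ on $\mathcal Y$ is at most $w$, so each increment has second moment at most $\|v\|^2-\|Pv\|^2\le2\langle v,e\rangle$. Doob's inequality gives (12).

### B.2 An extremal chain

Suppose that the supremum in Theorem B.1 is infinite. Then there are arbitrarily large $N$ such that $\Gamma(r)/r^a\le\Gamma(N)/N^a$ for all $r\le N$. In particular, $\Gamma(N)\ge N$. For such an $N\ge400$, put $m=\lfloor\Gamma(N)/400\rfloor$. Then
$$\Gamma(r)\le800\,m\,(r/N)^a\qquad(r\le N).\tag{13}$$

The next lemma uses a level-set argument of Cheeger type (Lawler and Sokal, 1988).

**Lemma B.2.** *Some chain of height $N$ satisfies (11) and $\mathbb P(\zeta>m)\ge1/2$.*

*Proof.* Take a chain satisfying (11) and a function $v$ with $\|v\|=1$ and $\|v-Pv\|\le2/\Gamma(N)$. By (12), $\|\operatorname{osc}_mv\|_{L^2}\le1/4$, so $\mathbb E\min_{n\le m}v(Y_n)^2>1/2$. Equivalently,
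$$\int_0^\infty\mathbb P\bigl(v(Y_n)^2>x\text{ for all }n\le m\bigr)\,dx>\frac12\int_0^\infty w(v^2>x)\,dx.$$
The inequality between the integrands holds for some $x>0$. Kill the chain outside $\{v^2>x\}$. ∎

Fix this chain. Let $\underline\ell=\min_{0\le n<\zeta}\ell(Y_n)$ be the future minimum, and let $\sigma$ be the first time it is attained. Under shifts of the trajectory, $\underline\ell$ is nondecreasing. For integers $r\ge1$, define
$$Z=\ell(Y_0)-\underline\ell,\qquad S_r=\#\{n<\zeta:\ell(Y_n)<\underline\ell+r\},\qquad\Psi(r)=\mathbb P(\zeta>m,\ Z<r).$$
We will obtain incompatible upper and lower bounds on $\Psi$.

**Lemma B.3.** *For $x,s>0$,*
$$\mathbb P(Z<r,\ S_r>x)\le4e^{-x/(2\Gamma(2r))},\tag{14}$$
$$\mathbb P(Z<r,\ \sigma>s)\le x/s+4e^{-x/(2\Gamma(2r))}.\tag{15}$$
*If $4r\le N$ and $p=(r/N)^{a-1}$, then*
$$\Psi(r)\le Cp\,(1+\log(1/p)).\tag{16}$$

*Proof.* In any chain, $\mathbb E\zeta^i/i!\le\mathbb E\binom{\zeta+i-1}{i}=\langle\mathbf 1,G^i\mathbf 1\rangle\le\|G\|^i$. Hence $\mathbb Ee^{\zeta/(2\|G\|)}\le2$.

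For each $j\ge0$, form the subchain on the levels $(jr,jr+2r]$ by killing below and deleting visits above. If $Z<r$ and $\underline\ell\in(jr,jr+r]$, then $Y_0$ belongs to this subchain, whose trajectory has length at least $S_r$. Each state belongs to at most two subchains. This proves (14).

For (15), split a trajectory into the time intervals on which the future minimum is constant. Consider the times at which $Z<r$, $\sigma>s$ and $S_r\le x$. An interval containing such a time has length greater than $s$. It contains at most $x$ such times, because $S_r$ at the first of them counts them all. The counting principle and (14) give (15).

For (16), consider the times at which $\zeta>m$, $Z<r$ and $S_{2r}\le x$. Group them by the value of $\lceil\underline\ell/r\rceil$. There are at most $2N/r$ groups. Each has at most $x$ members, because $S_{2r}$ at its first member counts them all. Only trajectories longer than $m$ contain such times. Therefore
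$$\Psi(r)\le\frac{2Nx}{rm}+4e^{-x/(2\Gamma(4r))}.$$
Take $x=2\Gamma(4r)\log(1/p)$ and use (13). ∎

### B.3 The loss over one block of scales

Set
$$k=\bigl\lceil e^{1/\sqrt A}\bigr\rceil,\qquad\beta=\frac{A\,(1+\log(1+k/A))}{\pi-4\sqrt A}.$$
As $A\to0$, we have $\beta\sim(A/\pi)\log k\sim\sqrt A/\pi$. The factor $1/\pi$ is the one familiar from triangular truncation (Mathias, 1993).

**Lemma B.4.** *Let $A$ be below a universal threshold, and let $r\ge1/A$. Then*
$$\Psi(kr)-\Psi(r)\le\beta.\tag{17}$$
*If also $k^2r\le2N$, then*
$$\Psi(kr)-\Psi(r)\le\beta\,\Psi(k^2r)+5A.\tag{18}$$

*Proof.* **The kernel.** Put $R=kr$. Let $c_j=(j+Ar)^{-1/2}$ for $0\le j<R$, and $c_j=0$ for all other integers. Then $\sum_jc_j^2\le1+\log(1+k/A)$. For $r\le z<R$, convexity of the integrand gives
$$\sum_{j=0}^zc_jc_{z-j}\ge\int_0^z\frac{dx}{\sqrt{(x+Ar)(z-x+Ar)}}\ge\pi-4\sqrt A.$$
Suppose $r\le Z<R$. For every $t\in[\underline\ell,\ell(Y_0)]$ we have $\tau_t\le\sigma$ and $\underline\ell\le\ell(Y_{\tau_t})\le t$. Since $c$ decreases on its support,
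$$\sum_{t=\underline\ell}^{\ell(Y_0)}c_{\ell(Y_0)-t}\,c_{t-\ell(Y_{\tau_t})}\ge\pi-4\sqrt A.\tag{19}$$

For functions $\omega_t\ge0$ on $\mathcal Y$, put $\xi_t=c_{\ell-t}\sqrt{\omega_t}$ and $h_t=c_{t-\ell}\sqrt{\omega_t}$. Suppose that $\omega_t(y)\le\bar\omega(y)$ whenever $|\ell(y)-t|<R$. Then (11) and the Cauchy–Schwarz inequality give
$$\sum_{t=1}^N\langle\xi_t,H_th_t\rangle\le A\sum_{t=1}^N\|\xi_t\|\|h_t\|\le A\Bigl(\sum_jc_j^2\Bigr)\mathbb E\,\bar\omega(Y_0).\tag{20}$$
With $\omega_t=\bar\omega=1$, inequalities (19) and (20) show that $\mathbb P(r\le Z<R)\le\beta$. This proves (17).

**Slowly varying weights.** Put $R'=(k-2)R\le2N$. For $-1\le j\le N/R'$, define
$$X_j=1\{\zeta>m,\ \underline\ell>jR'\},\qquad v_j(y)=\mathbb E_yX_j.$$
There are at most $5N/R'$ indices. Along a trajectory, the times at which $X_j=1$ form an interval, which is empty unless the trajectory is longer than $m$. By the counting principle, $X_j$ changes under one shift with probability at most $2/m$. Thus $\|v_j-Pv_j\|_{L^1(w)}\le2/m$. For the vector $v=(v_j)$, both $\langle v,e\rangle$ and $\|e\|_{L^1(w)}$ in (12) are therefore at most $10N/(R'm)$.

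Take $s=\lceil\Gamma(2R)/A^2\rceil$. By (13), both $sN/(R'm)$ and $s/m$ are at most $C/(A^2k)$. This tends to zero faster than any power of $A$. For small $A$ we obtain three bounds:

- By (12) and Markov's inequality, $\mathbb P(\operatorname{osc}_sv>A)\le A$.
- By the counting principle, $\mathbb P(m<\zeta\le m+s)\le s/m\le A$.
- By (15) with $x=\Gamma(2R)/A$, $\mathbb P(Z<R,\ \sigma>s)\le2A$.

Hence the event
$$\mathcal E=\{\zeta>m+s,\ \ r\le Z<R,\ \ \sigma\le s,\ \ \operatorname{osc}_sv\le A\}$$
has probability at least $\Psi(R)-\Psi(r)-4A$.

**The weighted test.** Let $j(t)=\lfloor(t-R)/R'\rfloor$ and $\omega_t=v_{j(t)}+A$. On $\mathcal E$, fix $t\in[\underline\ell,\ell(Y_0)]$. Since $\tau_t\le\sigma\le s$, the trajectory shifted by $\tau_t$ is longer than $m$ and has minimum $\underline\ell>t-R\ge j(t)R'$. So $X_{j(t)}=1$ at time $\tau_t$. Moreover, $v_{j(t)}(Y_{\tau_t})\le\omega_t(Y_0)$.

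By the strong Markov property, the conditional probability of these two facts, given the path up to $\tau_t<\zeta$, is
$$v_{j(t)}(Y_{\tau_t})\,1\{v_{j(t)}(Y_{\tau_t})\le\omega_t(Y_0)\}\le\sqrt{\omega_t(Y_0)\,\omega_t(Y_{\tau_t})}.$$
Taking expectations of (19) on $\mathcal E$ therefore gives
$$(\pi-4\sqrt A)\,\mathbb P(\mathcal E)\le\sum_t\langle\xi_t,H_th_t\rangle.$$
If $|\ell(Y_0)-t|<R$ and $X_{j(t)}=1$, then $Z<2R+R'=kR$. So (20) applies with $\bar\omega(y)=\mathbb P_y(\zeta>m,\ Z<kR)+A$. It gives $\mathbb P(\mathcal E)\le\beta(\Psi(kR)+A)$, which proves (18). ∎

### B.4 Proof of Theorem B.1

Fix a large number $u$, depending only on $\epsilon$, and let $n=\lceil u/\beta\rceil$. Choose $N$ in Section B.2 so large that $r=\lceil Nk^{-n}\rceil\ge1/A$. Then $N\le k^nr\le2N$. Put $\psi_i=\Psi(k^{n-i}r)$ for $0\le i\le n$.

Lemma B.2 gives $\psi_0\ge1/2$, and (17) gives $\psi_1\ge1/2-\beta$. For $1\le i<n$, inequalities (18) and (17) give
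$$\psi_{i+1}\ge\psi_i-\beta\psi_{i-1}-5A\ge(1-\beta)\psi_i-\beta^2-5A.$$
Consequently,
$$\Psi(r)=\psi_n\ge\tfrac12(1-\beta)^n-2\beta-5A/\beta=\tfrac12e^{-u}+o(1)\qquad(A\to0).$$

On the other hand, $(a-1)\,n\log k\to(1+\epsilon)u$, so $(r/N)^{a-1}\to e^{-(1+\epsilon)u}$. By (16),
$$\Psi(r)\le C(1+2u)\,e^{-(1+\epsilon)u}+o(1).$$
Both error terms are uniform in $N$ and in the chain. Choose $u$ with $C(1+2u)e^{-\epsilon u}<1/4$. The two bounds are then contradictory for all sufficiently small $A$. ∎

## C Analysis of Power-Law Momentum

This section proves Statements 4.1 and 5.1. We write $g_t=\nabla f(x_t)$. The first proof uses a noncausal multiplier in the manner of Zames and Falb (1968), and the second is a small-gain argument. Lessard et al. (2016) and Gannot (2022) apply such tools to relative errors.

### C.1 Proof of Statement 4.1

Fix $n$. Set $v_t=g_t=\tilde g_t=0$ outside $1\le t\le n$, and $u_t=u_n$ for $t>n$. For $t\in\mathbb Z$, define
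$$a_t=v_t-\sum_{j\ge1}\nu_jq^jv_{t-j},\qquad p_t=v_t-\sum_{j\ge1}\nu_jv_{t+j}.$$
We use the inner product $\langle a,p\rangle_q=\sum_{t\in\mathbb Z}q^{-t}\langle a_t,p_t\rangle$.

**An angle bound.** Rescale all sequences by $q^{-t/2}$. The maps $v\mapsto a$ and $v\mapsto p$ become Fourier multipliers with symbols $\chi(\theta)=(1-\sqrt q\,e^{i\theta})^b$ and $\bar\chi(\theta)$. Since $|\arg\chi|\le\pi b/2$, Parseval's identity gives
$$\|a\|_q=\|p\|_q,\qquad\langle a,p\rangle_q\ge\cos(\pi b)\|p\|_q^2.$$
We have $a_t=0$ for $t\le0$, $p_t=0$ for $t>n$, and $a_t=-\eta\tilde g_t$ for $1\le t\le n$. Thus $\langle a,p\rangle_q=-\eta\langle\tilde g,p\rangle_q$ and $\eta\|\tilde g\|_q\le\|p\|_q$. The angle between $-p$ and $\tilde g$ is therefore at most $\pi b$.

By (1), the angle between $\tilde g$ and $g$ is at most $\pi/2-\varphi$, and $\|\tilde g\|_q\ge(1-\alpha)\|g\|_q$. Adding the angles gives
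$$\langle g,p\rangle_q\le-\sin(\varphi-\pi b)\|g\|_q\|p\|_q\le-c_0\eta\|g\|_q^2.\tag{21}$$

**Convexity.** For $1\le t\le n$ and every $y$, smoothness, convexity and $\|\tilde g_t\|\le2\|g_t\|$ give
$$f(u_t)\le f(y)+\langle g_t,u_t-y\rangle+2L\eta^2\|g_t\|^2.\tag{22}$$
Put $F_t=f(u_t)-f_\star$ and $d_t=F_t-F_{t-1}$. Taking $y=x_t$ shows that $f(u_t)\le f(x_t)$, and hence $F_t\le\|g_t\|^2/(2\mu)$.

Next,
$$p_t=(u_t-u_{t-1})+\sum_{j\ge1}(\nu_j-\nu_{j+1})(u_t-u_{t+j}).$$
The coefficients are nonnegative and sum to $1+b\le2$. So (22) gives
$$\langle g_t,p_t\rangle\ge d_t-\sum_{j\ge1}\nu_jd_{t+j}-4L\eta^2\|g_t\|^2.$$
Sum with weights $q^{-t}$, and use (21) and $4L\eta=c_0/2$. This yields
$$\sum_{t=1}^nm_td_t\le-\frac{c_0\eta}2\|g\|_q^2,\qquad m_t:=q^{-t}\Bigl(1-\sum_{j=1}^{t-1}\nu_jq^j\Bigr).\tag{23}$$

**Summation by parts.** We have $m_1=1/q$ and $m_n\ge q^{-n}(1-q)^b$. Since $\nu_j$ decreases and $q\ge1/2$,
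$$m_{t+1}-m_t=q^{-t-1}\Bigl[(1-q)^{1+b}+(1-q)\sum_{j\ge t}\nu_jq^j-\nu_tq^t\Bigr]\le2q^{-t}(1-q)^{1+b}=q^{-t}c_0\eta\mu.$$
Therefore $\sum_{t=1}^{n-1}(m_{t+1}-m_t)F_t\le\frac{c_0\eta}2\|g\|_q^2$. The left side of (23) equals
$$m_nF_n-m_1F_0-\sum_{t=1}^{n-1}(m_{t+1}-m_t)F_t.$$
Hence $m_nF_n\le m_1F_0$, which gives the claim. ∎

### C.2 Proof of Statement 5.1

Assume $x_\star=0$. Since $b<2\varphi/\pi$, we have $\cos(\pi b/2)>\alpha$. Fix $c\in(0,1/2]$ so small that
$$0<\gamma:=\frac{1+2c}{\cos(\pi b/2)-3c}<\frac1\alpha.$$
Take $\eta=c/L$ and $1-q=c(\eta\mu)^{1/(1+b)}$.

Let $e_t=\tilde g_t-g_t$. By causality, we may assume $e_t=0$ for $t>n$. Write $\hat g(z)=\sum_{t\ge1}g_tz^t$, and define $\hat e$ likewise. Put $y=1-qz$ and $D=(1-z)y^b$. Along a Hessian eigenvector with eigenvalue $\lambda$, and with $\xi=\eta\lambda\le c$, recursion (3) gives
$$\hat g=\frac{-\xi(1-D)\,\hat e+\lambda zy^bx_0}{(1-\xi)D+\xi}.$$

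Let $|z|\le1/q$, so that $\operatorname{Re}y\ge0$. Put $D_0=y^{1+b}/q$ and $M=\max\{\xi,|D_0|\}$. Since $|\arg D_0|\le(1+b)\pi/2$,
$$|(1-\xi)D_0+\xi|\ge(\cos(\pi b/2)-c)M.$$
Moreover,
$$|D-D_0|=(1-q)|y|^b/q\le2c\,\xi^{1/(1+b)}|D_0|^{b/(1+b)}\le2cM.$$
The denominator of $\hat g$ thus has modulus at least $(\cos(\pi b/2)-3c)M$, while $\xi|1-D|\le(1+2c)M$. So the coefficient of $\hat e$ is analytic in the open disk and bounded by $\gamma$. The coefficient of $x_0$ is analytic and bounded by $C'L$, where $C'=C'(\alpha,b)$.

Parseval's identity on $|z|=1/q$, together with (1), now gives
$$\Bigl(\sum_{t\le n}q^{-2t}\|g_t\|^2\Bigr)^{1/2}\le\gamma\alpha\Bigl(\sum_{t\le n}q^{-2t}\|g_t\|^2\Bigr)^{1/2}+C'L\|x_0\|.$$
Since $\gamma\alpha<1$, we conclude that $\|g_n\|\le C'Lq^n\|x_0\|/(1-\gamma\alpha)$. ∎
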